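# Honesty Without Regret: Exactly Truthful Selection Among Many Forecasters

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecasting competition scores $n$ forecasters on $m$ events and selects one winner. Selecting the top score finds an $\varepsilon$-optimal forecaster from $O(\log n/\varepsilon^2)$ events, but it rewards misreporting. The known exactly truthful mechanisms need a number of events at least linear in $n$. We determine the cost of exact truthfulness in the belief-independence model of Witkowski et al. Our mechanism, Split Best-of-N (SplitBoN), is a softmax rule that evaluates a forecaster's score and its normalizer on disjoint random batches of events. It is strictly truthful and always selects a winner. For failure probability $1/n\le\delta\le1/100$, it needs $O(\log^2 n\,\log(1/\delta)/\varepsilon^2)$ events. We prove a matching lower bound for every truthful mechanism, so the non-strategic rate is unattainable. Run online with non-myopic experts, SplitBoN has regret $O(\sqrt{T\log T}\,\log n)$, compared with the previous $\widetilde O(\sqrt{Tn})$. Every truthful online mechanism has regret $\Omega(\min\{T,\sqrt T\log n\})$.

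## 1 Introduction

Forecasting tournaments and machine-learning contests use Best-of-N selection: each of $n$ entrants receives a score, and the highest score wins. Even under a proper scoring rule, an entrant who wants to win should usually misreport [11]. Suppose there is one event, two rivals report $0.4$ and $0.6$, and a third forecaster believes $0.5$. She never wins by reporting her belief, and she wins half the time by reporting $1$.

Witkowski et al. [17] removed this incentive with the event-lotteries mechanism ELF. Frongillo et al. [4] showed that ELF needs $\Theta(n\log n)$ events at fixed accuracy, whereas $\Theta(\log n)$ events suffice without incentives. They attained the logarithmic rate with *approximate* truthfulness and left the exact case open.

The online problem has the same gap. Freeman et al. [3] asked for a no-regret algorithm that is truthful for experts who care about all future rounds. Komiyama, Mehta and Mortazavi [9] gave the first one, with regret $\widetilde O(\sqrt{Tn})$ against the non-strategic $\Theta(\sqrt{T\log n})$. To our knowledge, no exactly truthful mechanism with polylogarithmic dependence on $n$ was known for either problem.

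Our starting point is the treatment of reward hacking in language models by Jain, Bhattad and Ray Chowdhury [7]. Their PrivBoN adds Gumbel noise before selecting, which makes the selection probabilities multiplicatively stable. Their PrivITP computes a normalizer on one batch, makes acceptance decisions on an independent batch, and has a fallback for when nothing is accepted. We apply this design to batches of *events*. Separating the batches makes truthfulness exact, and the stability of the softmax controls the probability that is left over for the fallback.

The paper has three contributions.

**(1) Split Best-of-N** (SplitBoN, Section 3). We give a strictly truthful mechanism that selects an $\varepsilon$-optimal forecaster with probability $1-\delta$ from $O(\log^2(n/\delta)\log(1/\delta)/\varepsilon^2)$ events.

**(2) Multi-round deployment** (Section 3.2). The same rule is strictly truthful for non-myopic experts, including those who deviate adaptively. Its regret is $O(\sqrt{T\log T}\log n)$ on every sequence.

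**(3) Lower bounds** (Section 4). For $1/n\le\delta\le1/100$, every truthful mechanism needs $\Omega(\log^2n\,\log(1/\delta)/\varepsilon^2)$ events. Hence (1) is optimal in all three parameters in this range. The bound in (2) is optimal up to a factor $\sqrt{\log T}$ once $T\ge\log^2 n$.

## 2 Preliminaries

**Forecasting competitions.** There are $n\ge2$ forecasters and $m$ binary events. Forecaster $i$ reports $r_{it}\in[0,1]$ for event $t$, whose outcome is $y_t\in\{0,1\}$. Her quadratic score is $S_{it}=1-(r_{it}-y_t)^2$, and we write $S_t=(S_{it})_i\in[0,1]^n$. A *mechanism* maps the reports and outcomes to a distribution $M=(M_1,\dots,M_n)$, from which the winner is drawn.

Suppose the outcomes are independent with means $\theta_t$. The *accuracy* of $i$ is $1-\frac1m\sum_t(r_{it}-\theta_t)^2$. She is *$\varepsilon$-optimal* if her accuracy is within $\varepsilon$ of the best. A mechanism is *$(\varepsilon,\delta)$-accurate* if, for all reports and all $\theta$, the winner is $\varepsilon$-optimal with probability at least $1-\delta$.

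**Proposition 2.1** (Non-strategic benchmark [4]). *Without incentive constraints, and for small constant $\delta$, the number of events needed for $(\varepsilon,\delta)$-accuracy is $\Theta(\log n/\varepsilon^2)$.*

**Truthfulness.** We use the belief-independence model of [17], also adopted in [9]. A *belief* of forecaster $i$ is a law under which the pairs $(y_t,r_{-i,t})$ are independent across $t$. Within an event, the rivals' reports $r_{-i,t}$ may be correlated with the outcome. Let $p_t=\Pr(y_t=1)$ under this belief.

**Definition 2.2.** A mechanism is *truthful* if, for every $i$ and every belief, the report $r_i=p$ maximizes $\mathbb E M_i$. It is *strictly truthful* if this maximizer is unique.

Deterministic $r_{-i}$ is a special case, so this implies the dominant-strategy notion of [4].

**Online selection.** In round $t\le T$, a distribution $\pi_t$ over experts is computed from the earlier rounds. The experts report simultaneously, one is drawn from $\pi_t$, and $y_t$ is revealed. The regret is
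$$\mathrm{Reg}_T=\max_i\sum_tS_{it}-\sum_t\langle\pi_t,S_t\rangle .$$
The online mechanism is *truthful* if each $\pi_t$ is a truthful mechanism on the first $t-1$ events. Honest reporting then maximizes every nonnegative combination of an expert's selection probabilities.

**Notation.** Logarithms are natural unless marked otherwise. Let $\Psi(x)=\log\sum_je^{x_j}$, and let $\Phi=\nabla\Psi$ be the softmax. Thus $\Phi(x)$ is the law of the argmax of $x$ after adding standard Gumbel noise. The unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$.

## 3 SplitBoN: Split Best-of-N

The rule $\Phi(\eta\sum_tS_t)$ is not exactly truthful. The value of an extra point on event $t$ depends on $y_t$, because that outcome also moves the normalizer. SplitBoN uses each event either for the forecaster's own score or for her rivals' scores, and never for both.

Each forecaster needs a different split, so the resulting probabilities do not sum to one. We correct this in two steps. First, we extrapolate the sampling noise to zero, which makes the discrepancy exponentially small. Second, forecaster $n$ serves as the fallback and receives the remaining probability. She has a batch of her own in everyone else's split, which keeps her truthful too.

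For an integer $d\ge1$ and $\ell=0,\dots,d$, set
$$\eta=\frac1{24000\sqrt{m(d+1)}},\qquad \gamma=10^{-d},\qquad h_\ell=3\eta\Big(1+\frac \ell d\Big),\qquad \lambda_\ell=\prod_{\ell'\ne \ell}\frac{h_{\ell'}}{h_{\ell'}-h_\ell}.\tag{1}$$
The constants are not optimized.

---

**Algorithm 1** SplitBoN

**Require:** scores $S_1,\dots,S_m$ and order $d$.

1. **Split.** For $i<n$, let $S_t^{(i)}$ be $S_t$ with coordinates $i$ and $n$ set to zero. For $h\in[3\eta,6\eta]$, let $X^i(h)=\sum_t\xi_t$, with independent steps
$$\xi_t=\begin{cases}he_i&\text{with probability }\eta S_{it}/h\quad\text{(own batch)},\\ he_n&\text{with probability }\eta S_{nt}/h\quad\text{(fallback's batch)},\\ hS_t^{(i)}&\text{with probability }\eta/h\quad\text{(normalizer's batch)},\\0&\text{otherwise.}\end{cases}$$
2. **Extrapolate.** For $i<n$, set $M_i=(1-\gamma)\sum_{\ell=0}^d\lambda_\ell\,\mathbb E\,\Phi_i(X^i(h_\ell))$.
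3. **Fall back.** Set $M_n=1-\sum_{i<n}M_i$, and draw the winner from $M$.

---

The weights $\lambda_\ell$ have both signs, so we must first show that $M$ is a distribution. The next two results also hold when the algorithm is run, with the same parameters, on fewer than $m$ events.

**Proposition 3.1** (SplitBoN policy). *Let $x=\eta\sum_tS_t$. The vector $M$ is a probability distribution. It is within total variation distance $2\gamma$ of a distribution $f$ that satisfies $\frac23\Phi_i(x)\le f_i\le\frac43\Phi_i(x)$ for all $i$.*

**Theorem 3.2** (SplitBoN truthfulness). *SplitBoN is strictly truthful. Moreover, suppose a forecaster may choose $r_{it}$ after observing everything before event $t$. Any such strategy that misreports with positive probability gives a strictly smaller $\mathbb EM_i$ than honest reporting.*

### 3.1 Accuracy guarantee

**Theorem 3.3** (SplitBoN accuracy). *Let $\varepsilon,\delta\in(0,1)$ and $d=\lceil\log_{10}(4/\delta)\rceil$. SplitBoN is $(\varepsilon,\delta)$-accurate whenever*
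$$m\ \ge\ 24000^2\,\frac{(d+1)\log^2(4n/\delta)}{\varepsilon^2}.$$

**Noise scale.** Splitting perturbs each total score by about $\sqrt m$. The extrapolation reduces the effect of this perturbation to $\delta$ once the Gumbel scale $1/\eta$ has order $\sqrt{m\log(1/\delta)}$. The softmax then loses order $\log(n/\delta)/\eta$ in total score, and this loss must be below $\varepsilon m$.

**Remark 3.4** (Exact sampling). The expectations in Algorithm 1 need not be computed. Mix $M$ with weight $\gamma$ of the uniform distribution, which preserves strict truthfulness and adds at most $\gamma$ to the failure probability. The winner can then be sampled exactly in expected $\mathrm{poly}(n,m,1/\gamma)$ real operations (Appendix B.6).

### 3.2 Multi-round deployment

Set $m=T\ge2$ and $d=\lceil\log_{10}T\rceil$ in (1). Let $\pi_t$ be SplitBoN applied to the first $t-1$ rounds. Theorem 3.2 applies to every $\pi_t$.

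**Theorem 3.5** (SplitBoN regret). *This online mechanism is truthful. For every sequence of reports and outcomes,*
$$\mathrm{Reg}_T\le24000\big(\log n+\tfrac13\big)\sqrt{T(d+1)}+3=O\big(\sqrt{T\log T}\,\log n\big).$$

## 4 The Price of Exact Truthfulness

The extra factor $\log n$ over Proposition 2.1 is necessary. The bounds in this section allow the mechanism to use the reports in any way, and they require neither strictness nor anonymity. Throughout, $c>0$ is an absolute constant.

**Theorem 4.1** (Event complexity). *Let $n\ge3000$, $0<\varepsilon\le1/12800$ and $1/n\le\delta\le1/100$. Every truthful $(\varepsilon,\delta)$-accurate mechanism has $m\ge c\log^2n\,\log(1/\delta)/\varepsilon^2$. By Theorem 3.3, the optimal number of events in this range is therefore*
$$\Theta\!\left(\frac{\log^2n\;\log(1/\delta)}{\varepsilon^2}\right).$$

**Theorem 4.2** (Regret lower bound). *For $n\ge3000$, every truthful online mechanism has $\mathrm{Reg}_T\ge c\min\{T,\sqrt T\log n\}$ on some sequence.*

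Both theorems rest on the following fact. A truthful mechanism cannot reward or penalize a calibrated forecaster for how her reports correlate with those of her rivals.

**Proposition 4.3** (Correlation invariance). *Let $M$ be truthful and fix $i$. Suppose the triples $(r_{it},y_t,r_{-i,t})$ are finitely supported and independent across $t$, with $r_{it}\in(0,1)$ and $\Pr(y_t=1\mid r_{it})=r_{it}$. Then $\mathbb EM_i$ depends only on the laws of the pairs $(r_{it},y_t)$ and $(y_t,r_{-i,t})$.*

**Why a second logarithm appears.** Divide the forecasters into two sides with exponentially distributed skills, and give one side an advantage of $a$ skill units. Skills span about $\log n$ units, so we can take one unit to be worth about $\varepsilon/\log n$ in accuracy. By Proposition 4.3, a mechanism that avoids the weakest forecasters must select the favored side with probability about $e^a/(1+e^a)$. It must therefore respond to accuracy differences of order $\varepsilon/\log n$, although it was only asked for accuracy $\varepsilon$. The proofs are in Appendix C.

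**On the relationship to prior work.** In ELF, each event awards a single point to one of the $n$ forecasters. In SplitBoN, every event contributes to every forecaster's probability, because each forecaster has her own split. The lower bounds do not conflict with the faster rates of [4] and [3], which assume approximate truthfulness and myopic experts, respectively.

**Conclusion.** At constant confidence, exact truthfulness under belief independence multiplies the number of events by $\Theta(\log n)$. Three questions remain open.

- The online bounds differ by a factor $\sqrt{\log T}$.
- We have not determined the event complexity for $\delta$ far below $1/n$.
- The lower bounds use beliefs in which rivals' reports are informative about the outcome. If truthfulness is required only against deterministic reports, our upper bounds still hold, but the event complexity is only located between $\log n/\varepsilon^2$ and $\log^2n/\varepsilon^2$.

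## A Related work

*Strategic forecasters.* The incentives of winner-take-all scoring are studied in [11, 13]. ELF [17] builds on wagering mechanisms [10]. It obtains truthfulness by making the winning probability affine and increasing in each event's score, and we use the same principle. Online learning with selfish experts is studied in [14, 3, 4, 9].

*Noise and incentives.* McSherry and Talwar [12] observed that the exponential mechanism is approximately truthful. Frongillo et al. [4] developed this connection for forecasting. The two-batch design with a fallback is adapted from [7], where the batches consist of candidate responses and there are no strategic agents.

*Techniques.* The extrapolation step is Richardson extrapolation, known in statistics as the generalized jackknife [16, 8]. Giving the surplus to one agent is a standard way to balance a budget [2]. There the agent's report is ignored, whereas our fallback forecaster still competes. Lemma C.1 is an envelope argument in the style of [15, 5]. The logistic identity in Lemma C.2 reflects the classical link between exponential tails and Luce's choice rule [18].

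## B Proofs for Split Best-of-N

### B.1 Extrapolated random walks

**Lemma B.1.** *Every polynomial $P$ of degree at most $d$ satisfies $\sum_\ell\lambda_\ell P(h_\ell)=P(0)$, and $\sum_\ell|\lambda_\ell|\le11^d$. For every $k\ge1$, a polynomial of degree at most $k$ satisfies $|P(0)|\le11^k\max_{[3\eta,6\eta]}|P|$.*

*Proof.* The identity is Lagrange interpolation. Since $|\lambda_\ell|\le(2d)^d/(\ell!\,(d-\ell)!)$, the absolute values sum to at most $(4d)^d/d!\le(4e)^d\le 11^d$. For the last claim, apply these two facts with $k$ in place of $d$. ∎

Fix a list of at most $m$ score vectors $S_t$, and let $x=\eta\sum_tS_t$. A *walk* for this list is specified by an offset $v_0\in[0,1]^n$ and finite decompositions
$$S_t=\sum_aw_{ta}v_{ta},\qquad w_{ta}\ge0,\quad\sum_aw_{ta}\le3,\quad v_{ta}\in[0,1]^n .$$
For $h\in[3\eta,6\eta]$, put $X(h)=hv_0+\sum_t\xi_t$. The steps are independent, and $\xi_t$ equals $hv_{ta}$ with probability $\eta w_{ta}/h$ and $0$ otherwise. Thus $\mathbb E\xi_t=\eta S_t$.

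Each $X^i$ in Algorithm 1 is a walk. The *plain walk* has $v_0=0$ and the decompositions $S_t=1\cdot S_t$. Write
$$\mathcal E[g(X)]=\sum_\ell\lambda_\ell\,\mathbb E\,g(X(h_\ell)).$$
Below, $g$ is one of $\Phi_i$, $\Phi_i\Phi_j$ and $\Psi$. Set $\bar g=g$ in the first two cases and $\bar g=1$ in the third.

**Lemma B.2** (Dimension-free derivatives). *Let $Z=X(h)-x$. For $1\le k\le d+1$ and $u\in[0,1]$,*
$$\frac1{k!}\,\mathbb E\,\big|D^kg(x+uZ)[Z,\dots,Z]\big|\le3\,(0.009)^k\,\bar g(x).$$

*Proof.* **Step 1: a pointwise bound.** Fix $x',z\in\mathbb R^n$, and define $N\ge0$ by
$$N^k=|z_i|^k+|z_j|^k+\sum_l\Phi_l(x')|z_l|^k .$$
If $i$ or $j$ does not appear in $g$, choose it arbitrarily. Put $1+b(\zeta)=\sum_l\Phi_l(x')e^{\zeta z_l}$. Then
$$\Phi_i(x'+\zeta z)=\Phi_i(x')\frac{e^{\zeta z_i}}{1+b(\zeta)},\qquad\Psi(x'+\zeta z)=\Psi(x')+\log(1+b(\zeta)).$$

Write $A\ll B$ if, up to order $k$, the Taylor coefficients of $A$ are bounded in absolute value by those of $B$. Hölder's inequality gives $|\sum_l\Phi_l(x')z_l^q|\le N^q$ for $q\le k$, so $b\ll N\zeta/(1-N\zeta)$. Expanding in powers of $b$ gives
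$$\frac1{1+b}\ll\frac{1-N\zeta}{1-2N\zeta},\qquad\log(1+b)\ll\frac{1-N\zeta}{1-2N\zeta}.$$
Also $e^{\zeta z_i}\ll1/(1-N\zeta)$, and likewise for $j$. In all three cases, the $k$-th coefficient of $g(x'+\zeta z)/\bar g(x')$ is therefore bounded by that of $(1-2N\zeta)^{-2}$, which is $(k+1)(2N)^k$. Hence
$$\frac1{k!}\big|D^kg(x')[z,\dots,z]\big|\le4^kN^k\,\bar g(x').\tag{2}$$

**Step 2: averaging.** Take $x'=x+uZ$ and $z=Z$. Convexity of $\Psi$ gives
$$\Phi_l(x')\le\Phi_l(x)\,e^{u\langle e_l-\Phi(x),Z\rangle},\qquad\|e_l-\Phi(x)\|_1\le2.$$
So $N^k\bar g(x')/\bar g(x)$ is at most a combination of terms $e^{\langle v,Z\rangle}|Z_l|^k$. The weights are deterministic, nonnegative and sum to $3$. Each $v$ is deterministic, with $\|v\|_1\le6$.

Let $\sigma=6\eta\sqrt m$. Then $h\le\sigma$, and $\sigma\sqrt k\le1/4000$ by (1). Each $\xi_t$ lies in $[0,h]^n$, so Hoeffding's lemma gives, for every $v'\in\mathbb R^n$,
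$$\mathbb Ee^{\langle v',Z\rangle}\le\exp\big(\sigma\|v'\|_1+\sigma^2\|v'\|_1^2/8\big).$$
Apply $|w|^k\le(k/(e\vartheta))^k(e^{\vartheta w}+e^{-\vartheta w})$ with $\vartheta=\sqrt k/\sigma$. Since $\sigma\|v\pm\vartheta e_l\|_1\le2\sqrt k$,
$$\mathbb E\big[e^{\langle v,Z\rangle}|Z_l|^k\big]\le2\big(\sigma\sqrt k/e\big)^ke^{5k/2}\le(9\sigma\sqrt k)^k.$$
With (2), this gives the bound $3(36\sigma\sqrt k)^k\bar g(x)\le3(0.009)^k\bar g(x)$. ∎

**Lemma B.3** (Walk comparison). *Let $X$ and $X'$ be walks for the same list. Then*

*(a) $|\mathcal E[g(X)]-g(x)|\le\bar g(x)/3$;*

*(b) $|\mathcal E[g(X)]-\mathcal E[g(X')]|\le\gamma\,\bar g(x)$.*

*Proof.* Taylor's formula gives
$$\mathbb Eg(X(h))=g(x)+\sum_{k=1}^dP_k(h)+R(h),\qquad P_k(h)=\frac1{k!}\mathbb E\,D^kg(x)[Z,\dots,Z].$$
By Lemma B.2 and the integral form of the remainder, $|P_k|\le3(0.009)^k\bar g(x)$ and $|R|\le3(0.009)^{d+1}\bar g(x)$ on $[3\eta,6\eta]$.

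For a multi-index $\alpha\neq0$,
$$\mathbb E\,\xi_t^\alpha=\eta\,h^{|\alpha|-1}\sum_aw_{ta}v_{ta}^\alpha .$$
This is a polynomial in $h$. Its value at $h=0$ is the corresponding coordinate of $\eta S_t$ if $|\alpha|=1$, and is zero otherwise. The monomial $(hv_0)^\alpha$ has degree $|\alpha|$ and vanishes at $0$.

Expand the moments of $Z=hv_0+\sum_t\xi_t-x$ using independence. It follows that $P_k$ is a polynomial of degree at most $k$, and that $P_k(0)$ is the same for all walks for the list. By Lemma B.1,
$$\mathcal E[g(X)]=g(x)+\sum_{k=1}^dP_k(0)+\sum_\ell\lambda_\ell R(h_\ell).$$
The same lemma gives $|P_k(0)|\le3\cdot10^{-k}\bar g(x)$, and bounds the last sum by $3\cdot10^{-d-1}\bar g(x)$ in absolute value. Summing these bounds proves (a). Only the last sum depends on the walk, which proves (b). ∎

### B.2 Proof of Proposition 3.1: SplitBoN policy

Let $X$ be the plain walk, and put $f_i=\mathcal E[\Phi_i(X)]$. Then $\sum_if_i=\sum_\ell\lambda_\ell=1$, and Lemma B.3(a) gives the stated bounds on $f_i$.

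For $i<n$, put $\tilde f_i=\mathcal E[\Phi_i(X^i)]$. Lemma B.3 gives $\tilde f_i>0$ and $|\tilde f_i-f_i|\le\gamma\Phi_i(x)$. Hence $\sum_{i<n}M_i\le(1-\gamma)(1+\gamma)\le1$, so $M$ is a distribution. Its total variation distance from $f$ is at most
$$\sum_{i<n}|M_i-f_i|\le\sum_{i<n}\big(|\tilde f_i-f_i|+\gamma f_i\big)\le2\gamma .\qquad∎$$

### B.3 Proof of Theorem 3.2: SplitBoN truthfulness

**Step 1: dependence on one event.** Fix $i<n$ and $t$, and let $Y$ be the walk $X^i$ with step $t$ removed. Conditioning on that step gives
$$\mathbb E\Phi_i(X^i(h))=\mathbb E\Phi_i(Y(h))+S_{it}J(e_i)+S_{nt}J(e_n)+J(S_t^{(i)}),$$
where
$$J(v)=\frac\eta h\,\mathbb E\big[\Phi_i(Y(h)+hv)-\Phi_i(Y(h))\big]=\eta\int_0^1\mathbb E\,\big\langle v,\nabla\Phi_i(Y(h)+uhv)\big\rangle\,du .$$
We have $\partial_i\Phi_i=\sum_{j\ne i}\Phi_i\Phi_j$ and $\partial_n\Phi_i=-\Phi_i\Phi_n$. Extrapolating therefore gives
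$$\tilde f_i=A_{it}+S_{it}B_{it}-S_{nt}B'_{it},$$
where $A_{it}$ depends on event $t$ only through $S_t^{(i)}$, and
$$B_{it}=\eta\int_0^1\sum_{j\ne i}\mathcal E\big[(\Phi_i\Phi_j)(Y+uhe_i)\big]du,\qquad B'_{it}=\eta\int_0^1\mathcal E\big[(\Phi_i\Phi_n)(Y+uhe_n)\big]du .$$
The arguments are walks for the events other than $t$, with offsets $ue_i$ and $ue_n$. So $B_{it}$ and $B'_{it}$ do not depend on event $t$. Both are positive by Lemma B.3(a).

Recall that $M_i=(1-\gamma)\tilde f_i$ for $i<n$, and $M_n=1-(1-\gamma)\sum_{i<n}\tilde f_i$. For every forecaster $i$, including $i=n$, we conclude that
$$M_i=(\text{a term not involving }r_{it})+C_{it}S_{it},\tag{3}$$
where $C_{it}>0$ depends only on the events other than $t$. For the fallback forecaster, $C_{nt}=(1-\gamma)\sum_{i<n}B'_{it}$.

**Step 2: a hybrid argument.** Fix a belief and a strategy for $i$, possibly adaptive and randomized. Let $V_t$ be her winning probability if she follows this strategy through event $t$ and reports honestly afterwards.

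The strategies defining $V_{t-1}$ and $V_t$ differ only in the report on event $t$. Under both, $y_t$ is independent of $(r_{it},C_{it})$. By (3),
$$V_{t-1}-V_t=\mathbb E\Big[C_{it}\big((r_{it}-y_t)^2-(p_t-y_t)^2\big)\Big]=\mathbb E\big[C_{it}(r_{it}-p_t)^2\big].$$
Summing over $t$ gives $V_0\ge V_m$. Equality holds only if $r_{it}=p_t$ almost surely for all $t$. ∎

### B.4 Proof of Theorem 3.3: SplitBoN accuracy

Let $i^*$ be a most accurate forecaster, and suppose $i$ is not $\varepsilon$-optimal. Since $\mathbb ES_{it}=1-\theta_t(1-\theta_t)-(r_{it}-\theta_t)^2$, we have $\sum_t\mathbb E(S_{it}-S_{i^*t})\le-\varepsilon m$. Hoeffding's lemma gives
$$\mathbb E\,\Phi_i(x)\le\mathbb E\,e^{x_i-x_{i^*}}\le e^{-\eta\varepsilon m+\eta^2m/2}.$$
By Proposition 3.1, the failure probability is at most $2\gamma+2ne^{-\eta\varepsilon m}$. The choices of $d$ and $m$ make each term at most $\delta/2$. ∎

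### B.5 Proof of Theorem 3.5: SplitBoN regret

Let $X_t$ be the plain walk for the first $t$ rounds, and put $W_t=\mathcal E[\Psi(X_t)]$. Then $W_0=\log n$. Conditioning on the last step, as in B.3, gives
$$W_t-W_{t-1}=\eta\int_0^1\sum_iS_{it}\,\mathcal E\big[\Phi_i(X_{t-1}+uhS_t)\big]\,du .$$
The argument is a walk for the first $t-1$ rounds, with offset $uS_t$. Let $f^{(t)}=\mathcal E[\Phi(X_{t-1})]$ be the distribution from B.2. By Lemma B.3(b) and Proposition 3.1,
$$W_t-W_{t-1}\le\eta\big(\langle f^{(t)},S_t\rangle+\gamma\big)\le\eta\big(\langle\pi_t,S_t\rangle+3\gamma\big).$$
Lemma B.3(a) gives $W_T\ge\eta\max_i\sum_tS_{it}-\frac13$. Summing over $t$ yields $\mathrm{Reg}_T\le(\log n+\frac13)/\eta+3\gamma T$, and $\gamma T\le1$. ∎

### B.6 Exact sampling

Let $M'_i=(1-\gamma)M_i+\gamma/n$. Simulating each $X^j(h_\ell)$ once gives an unbiased estimate of $M'_i$ of absolute value at most $\Lambda=1+n11^d$. This yields a coin of bias $(1-M_i'/\Lambda)/2$.

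Huber [6] shows that if $2p\le1-\epsilon$ for a known $\epsilon>0$, then a coin of bias $2p$ can be generated exactly from $O(1/\epsilon)$ expected flips of a coin of bias $p$. Apply this with $\epsilon=\gamma/(n\Lambda)$ and negate the result to obtain a coin of bias $M'_i/\Lambda$.

Now propose $i$ uniformly, accept it with this coin, and repeat until acceptance. The output has law $M'$, and the expected number of proposals is $n\Lambda$. Since $11^d\le\gamma^{-2}$, the expected cost is $\mathrm{poly}(n,m,1/\gamma)$. ∎

## C Proofs for the Lower Bounds

### C.1 Proof of Proposition 4.3: correlation invariance

**Lemma C.1.** *Let $\mathcal Z$ be finite and $U:[0,1]\times\{0,1\}\times\mathcal Z\to[0,1]$. Suppose that, under every law of $(y,z)$, the report $r=\Pr(y=1)$ maximizes $\mathbb EU(r,y,z)$. Then there are functions $U_1,U_2$ with $U(r,y,z)=U_1(r,y)+U_2(y,z)$ for all $r\in(0,1)$.*

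*Proof.* Fix $z_0\in\mathcal Z$, and let $G_z(p)=pU(p,1,z)+(1-p)U(p,0,z_0)$. By hypothesis,
$$G_z(p)=\max_r\{pU(r,1,z)+(1-p)U(r,0,z_0)\}.$$
So $G_z$ is Lipschitz, and $G_z'(p)=U(p,1,z)-U(p,0,z_0)$ almost everywhere.

Put $\Delta(p)=U(p,1,z)-U(p,1,z_0)$. Then $p\Delta(p)=G_z(p)-G_{z_0}(p)$. Hence $\Delta$ is locally Lipschitz on $(0,1)$, and $(p\Delta)'=\Delta$ almost everywhere. It follows that $\Delta$ is constant on $(0,1)$.

Exchanging the two outcomes shows that $U(p,0,z)-U(p,0,z_0)$ is also constant. Take $U_1(r,y)=U(r,y,z_0)$. ∎

*Proof of Proposition 4.3.* It suffices to change the law of one triple at a time, keeping its two pair laws fixed. Let $U(r,y,z)$ be the expectation of $M_i$ when triple $t$ is fixed to $(r,y,z)$ and the other triples are random.

Condition on $i$'s reports for the other events. The pairs $(y_{t'},r_{-i,t'})$ with $t'\ne t$ remain independent, and her reports equal the conditional means of the $y_{t'}$. Together with any law for $(y,z)$, these conditional laws form a belief under which those reports are honest. By truthfulness, $r=\Pr(y=1)$ is optimal on event $t$.

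Averaging over the conditioning shows that $U$ satisfies the hypothesis of Lemma C.1. Therefore $\mathbb EM_i=\mathbb EU_1(r_{it},y_t)+\mathbb EU_2(y_t,r_{-i,t})$, which depends on triple $t$ only through its two pair laws. ∎

### C.2 A two-sided population

Let $n\ge3000$, $L=\log n\ge8$ and $H=2L+1$. Fix a slope $0<s\le1/(25L)$ and an advantage $a\in[0,1]$.

Each forecaster independently draws a *type*, consisting of a uniform *side* in $\{A,B\}$ and an independent *skill* $\kappa\sim\mathrm{Exp}(1)$. For each event $t$, independently of the types and of the other events, make the following independent draws.

- Draw $\theta_t$ uniformly from $\{\frac14,\frac34\}$, and then $y_t\sim\mathrm{Ber}(\theta_t)$.
- Make side $A$ *active* with probability $e^{sa}/2$.
- Make side $B$ active with probability $1/2$.
- Draw one uniform threshold $u_t\in[0,1]$, shared by all forecasters.

A forecaster is *informed* on event $t$ if her side is active and $u_t\le\frac12e^{s\min(\kappa,H)}$. The right-hand side is at most $1$, since $sH\le3/25$. She reports $\theta_t$ if informed and $\frac12$ otherwise.

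Given the types, the events are independent and all reports are calibrated. The law of a forecaster's pair $(r_{it},y_t)$ depends only on her probability of being informed,
$$q=\tfrac14\exp\big(s\min(\kappa,H)+sa\,\mathbf 1[\text{side }A]\big).$$

Call a forecaster *weak* if $\kappa\le1$ and *strong* if $\kappa\ge L/2$. Whatever their sides,
$$q_{\rm strong}-q_{\rm weak}\ge\tfrac14\big(e^{sL/2}-e^{2s}\big)\ge sL/16.\tag{4}$$
Moreover,
$$\Pr(\text{nobody is strong, or some skill exceeds }H-1)\le e^{-\sqrt n}+ne^{-2L}\le2/n.\tag{5}$$

**Lemma C.2.** *Let $M$ be a truthful mechanism on $m$ events, and put $\tau=ms^2$. Let $\beta(a)$ be the probability that the winner's skill lies outside $[1,H-1]$.*

*(a) If $\tau\le1/400$, then $\beta(0)+\beta(1)\ge1/8$.*

*(b) For every $\tau$, $\sup_{a\in[0,1]}\beta(a)\ge e^{-C\tau}/16$, where $C$ is an absolute constant.*

*Proof.* Let $F(a)$ be the probability that the winner is on side $A$.

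**Step 1: $F$ is nearly logistic.** Fix $a$. Let $g_A(\kappa)=\sum_i\mathbb E[M_i\mid i\text{ has type }(A,\kappa)]$, and define $g_B$ in the same way. The winner's type has density $\frac12e^{-\kappa}g_A(\kappa)$ on side $A$ and $\frac12e^{-\kappa}g_B(\kappa)$ on side $B$.

For $0\le\kappa\le H-a$, the types $(A,\kappa)$ and $(B,\kappa+a)$ have the same $q$. Given the other forecasters' types, the law of $(y_t,r_{-i,t})$ does not depend on the type of $i$. Proposition 4.3 therefore gives $g_A(\kappa)=g_B(\kappa+a)$. Integrating, the winner's type satisfies
$$\Pr(A,\ \kappa\le H-a)=e^a\Pr(B,\ a\le\kappa\le H).$$
These two probabilities fall short of $F(a)$ and $1-F(a)$, respectively, by at most $\beta(a)$. Hence
$$\Big|F(a)-\frac{e^a}{1+e^a}\Big|\le\beta(a).\tag{6}$$

**Step 2: $F$ is entire.** Let $\chi_t=1$ if side $A$ is active on event $t$, and $\chi_t=-1$ otherwise. The parameter $a$ affects only the law of $\chi$. So there is a function $\psi:\{\pm1\}^m\to[0,1]$, independent of $a$, with
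$$F(z)=\mathbb E\big[\psi(\chi)\,Q_z(\chi)\big],\qquad Q_z(\chi)=\prod_t\big(1+\chi_t(e^{sz}-1)\big),$$
where $\chi$ is uniform. This formula extends $F$ to all complex $z$.

We have $\mathbb EQ_z=1$ and $\mathbb E|Q_z|^2=(1+|e^{sz}-1|^2)^m$. For $|z|\le200$ we have $s|z|\le1$, and so $|e^{sz}-1|\le2s|z|$. Cauchy–Schwarz gives
$$|F(z)|\le e^{2\tau|z|^2}\quad(|z|\le200),\qquad|F(1)-F(0)|\le\sqrt{e^{4\tau}-1}.\tag{7}$$
If $\tau\le1/400$, the last bound is below $0.101$, whereas $\frac e{1+e}-\frac12>0.231$. Together with (6), this proves (a).

**Step 3: the logistic function has a pole.** Let $G(z)=(1+e^z)F(z)-e^z$ and $\beta^*=\sup_a\beta(a)$. Then $G(\mathrm i\pi)=1$. By (6), $|G|\le4\beta^*$ on $[0,1]$. By (7), $|G(z)|\le K:=3e^{200+80000\tau}$ for $|z|\le200$.

By Cauchy's estimates, the degree-$k$ Taylor polynomial of $G$ at $0$ is within $K(\pi/200)^k$ of $G$ on $|z|\le\pi$. Evaluate this polynomial at $\mathrm i\pi$ by interpolating from the nodes $0,\frac1k,\dots,1$. The Lagrange weights have absolute sum at most
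$$\sum_{j=0}^k\frac{(4k)^k}{j!\,(k-j)!}\le(8e)^k\le22^k .$$
Since $22\pi/200<1/e$, we obtain
$$1\le22^k\big(4\beta^*+K(\pi/200)^k\big)+K(\pi/200)^k\le4\cdot22^k\beta^*+2Ke^{-k}.$$
Taking $k=\lceil\log(4K)\rceil$ gives $\beta^*\ge22^{-k}/8\ge e^{-C'(1+\tau)}$ for an absolute constant $C'$. This proves (b) for $\tau>1/400$, since then $1+\tau\le401\tau$. For smaller $\tau$, (b) follows from (a). ∎

### C.3 Proof of Theorem 4.1: event complexity

**Step 1: a statistical bound.** Let forecaster $1$ report all ones and the others all zeros. Compare $\theta_t\equiv\frac12+\varepsilon$ with $\theta_t\equiv\frac12-\varepsilon$. Forecaster $1$ is the only $\varepsilon$-optimal forecaster in the first case, and she is not $\varepsilon$-optimal in the second.

The two outcome laws have KL divergence at most $16m\varepsilon^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [1]. Hence
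$$e^{-16m\varepsilon^2}\le4\delta.\tag{8}$$

**Step 2: weak forecasters rarely win.** Use the population of C.2 with $s=512\varepsilon/L\le1/(25L)$ and any $a\in[0,1]$. A forecaster's accuracy is $\frac{15}{16}+\frac1{16}\hat q$, where $\hat q$ is the fraction of events on which she is informed. Within a side, $\hat q$ is nondecreasing in skill, because the thresholds $u_t$ are shared.

Consider the four types with skill $1$ or $L/2$. By Hoeffding's inequality and (8), each of their fractions $\hat q$ deviates from its mean by less than $8\varepsilon$, except with probability at most
$$8e^{-128m\varepsilon^2}\le8(4\delta)^8\le\delta .$$
The gap in (4) is $32\varepsilon$. Outside the exceptional event, every strong forecaster is therefore more accurate than every weak one by more than $\varepsilon$.

Apply $(\varepsilon,\delta)$-accuracy conditionally on the reports and $\theta$. Together with (5), this gives
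$$\beta(a)\le\delta+\delta+2/n\le4\delta .$$

**Step 3: conclusion.** Lemma C.2(b) now gives $Cms^2\ge\log(1/(64\delta))$. For $\delta\le1/100$, the right-hand side is at least $0.09\log(1/\delta)$. Substituting $s=512\varepsilon/\log n$ proves the theorem. ∎

### C.4 Proof of Theorem 4.2: regret lower bound

Use the population of C.2 with $s=\min\{1/(20\sqrt T),\,1/(25L)\}$. Each $\pi_t$ is a truthful mechanism on fewer than $T$ events, so Lemma C.2(a) applies to it. Write $\beta_t$ for the corresponding function $\beta$. For some $a\in\{0,1\}$ we then have $\sum_t\beta_t(a)\ge T/16$. Fix this $a$.

Given the types, round $t$ is independent of $\pi_t$, and $\mathbb ES_{it}=\frac34+\frac{q_i}{16}$. Compare the selected expert $I_t\sim\pi_t$ with the expert whose $q_i$ is largest. By (4) and (5),
$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{16}\sum_t\mathbb E\Big[\max_iq_i-q_{I_t}\Big]\ge\frac{sL}{256}\sum_t\Big(\beta_t(a)-\frac2n\Big)\ge\frac{sLT}{5000}.$$
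Some sequence has regret at least this expectation. Finally, $sLT=\min\{\sqrt T\log n/20,\ T/25\}$. ∎
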